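# Delay Robustness of Reciprocal Consensus Algorithms under Unbounded Random Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time averaging algorithms with reciprocal interactions reach consensus when the graph of persistent interactions is connected. For bounded type-symmetric weights, this criterion is known to withstand bounded communication delays and to apply to the associated differential inequalities. We extend it to unbounded random delays and approximately reciprocal weights. The bound on the delays is replaced by tightness of the *backlog*, the total weight of the messages in transit. Solutions of the algorithm then converge almost surely, and solutions of the inequalities converge in probability (possibly to $-\infty$), with a common limit in each component of the persistent graph. If tightness holds conditionally on the past, the weights may depend on the past, and non-anticipating solutions of the inequalities converge almost surely. We also determine which tail bounds on the delays guarantee consensus for all deterministic, bounded, approximately reciprocal weights with a connected persistent graph. These are exactly the integrable bounds or, if the order of messages is preserved, the bounds that vanish at infinity. Finally, for approximately reciprocal weights and bounded backlog, all bounded solutions have finite total variation, which answers a question of Proskurnikov and Calafiore.

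## I. Introduction

Iterative averaging is the basic mechanism by which a network of agents comes to an agreement. It underlies many algorithms of coordination and optimization, as well as models of opinion formation. In continuous time, agent $i\in V=\{1,\dots,n\}$ moves its value $x_i\in\mathbb R$ towards the values it receives:
$$
\dot x_i(t)=\sum_{j}a_{ij}(t)\big(\hat x^i_j(t)-x_i(t)\big),\qquad \hat x^i_j(t)=x_j(t-h_{ij}(t)).\tag{1}
$$
Here $a_{ij}\ge0$ are influence weights and $h_{ij}\ge0$ are communication delays. *Consensus* means that all values tend to a common limit. Problems of containment control and distributed optimization lead [3] to the same question for the inequalities
$$
\dot x_i(t)\le\sum_{j}a_{ij}(t)\big(\hat x^i_j(t)-x_i(t)\big),\qquad i\in V.\tag{2}
$$

The weakest natural connectivity requirement concerns the *persistent graph* $G_\infty$, whose arcs are the pairs $(j,i)$ with $\int_0^\infty a_{ij}\,dt=\infty$. Its connectivity alone does not give consensus, and it is usually supplemented in one of two ways. The first is to require connectivity over each of a sequence of time windows. Criteria of this kind tolerate bounded delays [2], [4], [5], also under stochastic switching [11]. The second is to require *reciprocity*. Without delays, the relevant conditions are type-symmetry and cut-balance [6], their non-instantaneous versions [7], and the approximate reciprocity of Parasnis, Franceschetti and Touri [8].

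Proskurnikov and Calafiore [1, Theorem 1] proved consensus in (2) for bounded weights and bounded delays. They assumed either non-instantaneous type-symmetry with connected $G_\infty$, or repeated strong connectivity (see Remark 1). They left open whether $\dot x_i$ and $a_{ij}(x_j-x_i)$ are integrable. Their subsequent paper [2] also deals with bounded delays, as does the discrete-time criterion in [9].

Unbounded delays have been studied on fixed graphs [10]. Random unbounded delays appear in stochastic approximation [12], [13], where a moment bound on the delay is combined with vanishing step sizes. These results do not apply when only $G_\infty$ is known to be connected. In that case the time needed for information to cross the network may grow arbitrarily fast, and arbitrarily long delays may occur during a single crossing.

In this paper, we extend the theorem of [1] to this situation. For approximately reciprocal weights, it suffices that the total weight of the messages in transit be bounded in probability (Theorem 1). The delays need not be independent, stationary or mixing. For deterministic bounded weights, this leads to two exact thresholds (Corollary 3). If messages can be reordered, domination of the delays by a random variable of finite mean is sufficient, and no bound of infinite mean is. If outdated messages are discarded, no moment is needed. The deterministic special case (Corollary 1) contains the theorem of [1] and settles the integrability question.

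From [1] we take the use of the evolutionary matrix and of backward induction on the size of a group of agents. The uniform lower bounds on that matrix used in [1], [8] are not available here. We instead bound it on a recursively defined random set of instants.

## II. Preliminaries

Inequalities between vectors and matrices are entrywise. We write $\mathbf 1$ for the vector of ones, $\mathbf 1_S$ for the indicator vector of a set $S$, and $\mathbf e_j=\mathbf 1_{\{j\}}$. The indicator of a condition is $\mathbb I\{\cdot\}$.

### A. Matrices and graphs

The entries of $A(t)=(a_{ij}(t))$ are nonnegative, Borel and locally integrable on $[0,\infty)$, with $a_{ii}\equiv0$. The influence of a group $S$ on a disjoint group $S'$ over $[s,t]$ is
$$
\Phi_{S\to S'}(s,t)=\int_s^t\sum_{i\in S}\sum_{j\in S'}a_{ji}(\xi)\,d\xi .
$$

**Definition 1** (cf. [8]). The matrix $A(\cdot)$ is *approximately reciprocal* if there are $K\ge1$ and $\beta\ge0$ such that
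$$
\Phi_{V\setminus S\to S}(s,t)\le K\Phi_{S\to V\setminus S}(s,t)+\beta\qquad\forall S\subset V,\ \ 0\le s\le t.\tag{3}
$$

Suppose that (3) holds, and let $S$ be the set of nodes reachable from $i$ in $G_\infty$, including $i$. No persistent arc leaves $S$, so by (3) none enters it. Hence every persistent arc $(j,i)$ lies on a cycle, and $G_\infty$ splits into strongly connected *components* with no arcs between them. The weights between different components are integrable. After enlarging $\beta$, we thus have, for each component $C$,
$$
\Phi_{C\setminus S\to S}(s,t)\le K\Phi_{S\to C\setminus S}(s,t)+\beta\qquad\forall S\subset C,\ \ 0\le s\le t.\tag{4}
$$

**Remark 1.** Theorem 1 of [1] assumes a sequence $0=t_0<t_1<\dots\to\infty$ with $a^p_{ij}:=\int_{t_p}^{t_{p+1}}a_{ij}\,dt\le M$, and one of two conditions:

i) $a^p_{ij}\le Ka^p_{ji}$ for all $i,j,p$, and $G_\infty$ is connected;

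ii) for some $\varepsilon>0$ and every $p$, the arcs $(j,i)$ with $a_{ij}^p\ge\varepsilon$ form a strongly connected graph.

Any interval consists of whole intervals $[t_p,t_{p+1}]$ and at most two fragments. Thus (3) holds with $\beta=2n^2M$, where in case ii) one takes $K=\max(1,n^2M/\varepsilon)$. In both cases $G_\infty$ has a single component.

### B. Random delay systems

The delays $h_{ij}:[0,\infty)\to[0,\infty)$ are Borel functions. A *solution* of (1) or (2) is a Borel function $x:\mathbb R\to\mathbb R^n$ that is bounded on $(-\infty,0]$, is locally absolutely continuous on $[0,\infty)$, and obeys the relation for almost all $t\ge0$. Its *residuals* are
$$
\Delta_i=\sum_ja_{ij}(\hat x^i_j-x_i)-\dot x_i\ge0 .
$$

The *backlog* at time $s$ is the total weight of the values that date from before $s$ and are used after $s$:
$$
B(s)=\sum_{i,j}\int_s^\infty a_{ij}(t)\chi_{ij}(t,s)\,dt,\qquad \chi_{ij}(t,s)=\mathbb I\{t-h_{ij}(t)<s\}.\tag{5}
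$$
The delays are *order-preserving* if all functions $t-h_{ij}(t)$ are non-decreasing. This is the case when every agent uses the most recently generated value available to it, as in the age-of-information model of [13].

Weights and delays may be random. We fix a complete probability space with a filtration $(\mathcal F_t)$. The matrix $A$ is progressively measurable. The delays are jointly measurable in $(t,\omega)$ and need not be adapted. A *random solution* is a process whose paths are solutions. It is *adapted* if $x(t)$ is $\mathcal F_t$-measurable for all $t\ge0$.

**Definition 2.** The backlog is *tight* if there is a deterministic function $\psi$, with $\psi(b)\to0$ as $b\to\infty$, such that
$$
\mathbb P(B(t)>b\mid\mathcal F_t)\le\psi(b)\quad\text{a.s.}\qquad\forall t\ge0,\ b>0.\tag{6}
$$

For deterministic weights one may use the trivial filtration. Then (6) restricts only the one-dimensional distributions of $B$, and it allows $\sup_tB(t)=\infty$ almost surely.

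## III. Main results

**Theorem 1.** *Let $A(\cdot)$ be almost surely approximately reciprocal, with possibly random $K,\beta$, and let the backlog be tight. Then there are random sets $\mathcal T_b\subseteq[0,\infty)$, $b=1,2,\dots$, determined by the weights and delays, such that*
$$
\mathbb P(t\notin\mathcal T_b\mid\mathcal F_t)\le n3^n\psi(b)\qquad\forall t\ge0,\tag{7}
$$
*and $\mathcal T_b=[0,\infty)$ whenever $\sup_tB(t)\le b$. With probability one, the following statements hold for all solutions simultaneously.*

*a) Every solution of (1) has a finite limit, whose entries coincide within each component of $G_\infty$.*

*b) For every solution of (2), the numbers $c_i=\limsup_{t\to\infty}x_i(t)\in[-\infty,\infty)$ coincide within each component. Moreover, $x_i(t)\to c_i$ as $t\to\infty$ along each unbounded set $\mathcal T_b$.*

*c) For every bounded solution of (2), the functions $\Delta_i$, $\dot x_i$ and $a_{ij}(\hat x^i_j-x_i)$ are integrable over each $\mathcal T_b$.*

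*Furthermore, $x_i(t)\to c_i$ in probability for every random solution of (2), and almost surely for every adapted solution.*

When $G_\infty$ is connected, these convergence statements express consensus. We first record the deterministic case.

**Corollary 1.** *Let the weights and delays be deterministic, let $A(\cdot)$ be approximately reciprocal, and let $\sup_sB(s)<\infty$. Then every solution of (2) has a limit in $[-\infty,\infty)^n$, whose entries coincide within each component of $G_\infty$. If the limit is finite, then*
$$
\Delta_i,\quad\dot x_i,\quad a_{ij}(\hat x^i_j-x_i),\quad a_{ij}(x_j-x_i)\ \in L_1[0,\infty)\qquad\forall i,j .
$$

**Remark 2.** If $a_{ij}\le\bar a$ and $h_{ij}\le\bar h$, then $B\le n^2\bar a\bar h$. By Remark 1, Corollary 1 therefore contains [1, Theorem 1]. It strengthens the conclusion $\int_t^{t+T}\Delta_i\,d\xi\to0$ of that theorem to integrability, and it answers the question at the end of [1, Section III]. It also admits unbounded delays. For instance, $a_{ij}(t)\le1/(1+t)$ and $h_{ij}(t)\le t/2$ give $B\le n^2\ln2$.

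For bounded weights, tightness follows from a bound on the tails of the delays.

**Corollary 2.** *Let $A(\cdot)$ be almost surely approximately reciprocal, with $a_{ij}\le\bar a$ for a constant $\bar a>0$. Let $Q$ be a deterministic non-increasing function such that*
$$
\mathbb P\big(h_{ij}(t+\theta)>\theta\mid\mathcal F_t\big)\le Q(\theta)\qquad\forall t,\theta\ge0,\ \ i\ne j.\tag{8}
$$
*Then Theorem 1 applies in each of the following cases:*

*i) $\int_0^\infty Q(\theta)\,d\theta<\infty$;*

*ii) the delays are order-preserving and $Q(\theta)\to0$ as $\theta\to\infty$.*

**Remark 3.** Suppose that the delay matrix is constant on each *slot* $[k,k+1)$, and that its values on different slots are i.i.d. with finite mean. Let $\mathcal F_t$ be generated by the slots $k\le t$. For $\theta\ge1$ the delay $h_{ij}(t+\theta)$ is independent of $\mathcal F_t$, so case i) applies. The weights may then be produced by any causal rule that keeps them uniformly bounded and approximately reciprocal. For deterministic weights, case ii) covers all stationary order-preserving delays, however heavy their tails.

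The next theorem shows that integrability in case i) cannot be relaxed, even for undirected graphs.

**Theorem 2.** *Let $n=4$, and let the delays on different slots be determined by independent random elements. Suppose that, for some numbers $q_l\ge0$ with $\sum_{l\ge1}q_l=\infty$,*
$$
\liminf_{t\to\infty}\mathbb P(h_{ij}(t)>l)\ge q_l\qquad\forall i\neq j,\ \ l=1,2,\dots
$$
*Then for each $\eta>0$ there is a deterministic symmetric matrix $A(\cdot)$, with entries in $\{0,1\}$ and connected $G_\infty$, for which the solution of (1) with $x(t)=(0,0,1,1)^\top$, $t\le0$, satisfies*
$$
\mathbb P\big(x_1(t)-x_4(t)\to0\big)\le\eta .
$$

Theorem 2 covers i.i.d. delays of infinite mean, also after truncation at a level that tends to infinity arbitrarily slowly. It also covers all deterministic delays that tend to infinity.

Let $Q:[0,\infty)\to[0,1]$ be non-increasing and right-continuous. We say that $Q$ *guarantees consensus* for a class of delays if, for every $n$, all solutions of (1) almost surely reach consensus whenever

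- $A(\cdot)$ is deterministic, bounded and approximately reciprocal, and $G_\infty$ is connected;
- the delays belong to the class, and $\mathbb P(h_{ij}(t)>\theta)\le Q(\theta)$ for all $i\ne j$ and $t,\theta\ge0$.

**Corollary 3.** *The function $Q$ guarantees consensus for the class of all delays if and only if $\int_0^\infty Q\,d\theta<\infty$. It guarantees consensus for the class of order-preserving delays if and only if $Q(\theta)\to0$ as $\theta\to\infty$.*

**Remark 4.** For solutions of (2) that are not adapted, almost sure convergence can fail under the assumptions of Theorem 1. An example is given in Section V-H. Theorem 1 gives no convergence rate, and we do not claim that tightness is necessary for an individual network. Non-reciprocal networks that are only quasi-strongly connected, treated in [2] for the equations (1), are outside its scope.

## IV. Technical propositions

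This section collects the tools for the proofs, which are given in Section V. All statements except Lemma 1 concern a single realization of the weights and delays.

For $C\subseteq V$ and nonnegative, Borel, locally integrable weights $W=(w_{ij})$, put
$$
(\mathcal Ly)_i(t)=\sum_{j\in C}w_{ij}(t)\big(y_j(t-h_{ij}(t))-y_i(t)\big),\qquad i\in C.
$$
Let $\alpha_i=\sum_{j\in C}w_{ij}$ and $D(t,s)=\operatorname{diag}\big(\exp(-\int_s^t\alpha_i\,d\xi)\big)$. The following facts are standard for bounded delays (see [1]).

**Proposition 1.** *There is a measurable evolutionary matrix $U(t,s)\ge0$, with $U(t,s)\mathbf 1\le\mathbf 1$, $U(s,s)=I$ and $U(t,s)=0$ for $t<s$, whose columns satisfy $\dot y=\mathcal Ly$ for $t\ge s$. It depends only on the weights and delays on $[s,t]$.*

*Let $y$ be Borel, bounded on $(-\infty,s]$ and locally absolutely continuous on $[s,\infty)$, with $\dot y=\mathcal Ly+f$ on $[s,\infty)$. Then for $t\ge s$*
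$$
y(t)=U(t,s)y(s)+\int_s^tU(t,\xi)\big(f(\xi)+r^s(\xi)\big)d\xi,\tag{9}
$$
*where $r^s_i(\xi)=\sum_{j\in C}w_{ij}(\xi)\chi_{ij}(\xi,s)\,y_j(\xi-h_{ij}(\xi))$. For $s\le\xi\le t$,*
$$
U(t,s)\ge D(t,s),\qquad U(t,s)\ge U(t,\xi)U(\xi,s).\tag{10}
$$
*Every solution of (2) satisfies $x_i(t)\le X:=\max_j\sup_{\tau\le0}x_j(\tau)$.*

We now construct $\mathcal T_b$. Fix $b$ and put $L=2b+2$. For each nonempty $C\subseteq V$, we define sets $\mathcal T^{S,C}$, $\emptyset\ne S\subseteq C$, by backward induction on $|S|$. We start with
$$
\mathcal T^{C,C}=\{s\ge0:B(s)\le b\}.
$$
For $S\ne C$, $j\in C\setminus S$ and $\xi\ge s$, let
$$
\mu_j(\xi,s)=\mathbb I\{\Phi_{S\to C\setminus S}(s,\xi)<L\}\sum_{i\in S}a_{ji}(\xi).
$$
These functions describe the first $L$ units of influence that $S$ exerts on $C\setminus S$ after time $s$. In particular, $\sum_j\int_s^\infty\mu_j\,d\xi\le L$. An instant $s$ belongs to $\mathcal T^{S,C}$ if $B(s)\le b$ and
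$$
Z(s):=\sum_{j\in C\setminus S}\int_s^\infty\mu_j(\xi,s)\,\mathbb I\{\xi\notin\mathcal T^{S\cup\{j\},C}\}\,d\xi\le\frac L2.\tag{11}
$$
Finally, we put
$$
\mathcal T_b=\bigcap_{\emptyset\ne C\subseteq V}\ \bigcap_{i\in C}\mathcal T^{\{i\},C}.
$$
All subsets $C$ are included because the components of $G_\infty$ may be random. Clearly $B\le b$ on $\mathcal T_b$. If $B\le b$ everywhere, then all these sets equal $[0,\infty)$.

**Lemma 1.** *If the backlog is tight, then (7) holds.*

We call $W$ *comparable* with $A$ if, for some constant $\kappa\ge1$,
$$
\kappa^{-1}A(t)\le W(t)\le\kappa A(t)\qquad\forall t\ge0.
$$
The next lemma takes the place of [1, Lemma 1]. It says that a value held at an instant of $\mathcal T_b$ eventually has a definite effect on the whole component, however large the backlog becomes outside the sets just defined.

**Lemma 2.** *Let $A$ be approximately reciprocal, $C$ a component of $G_\infty$, and $W$ comparable with $A$. Let $U$ be the evolutionary matrix corresponding to $C$ and $W$. For each $b$ there is $\varrho>0$ with the following property. For every $s_1\ge0$ there is $T_1$ such that*
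$$
U_{mi}(T,s)\ge\varrho\qquad\forall m,i\in C,\quad s\in\mathcal T_b\cap[0,s_1],\quad T\ge T_1.
$$

**Lemma 3.** *Let $A,C,W$ be as in Lemma 2, and let $\mathcal T_b$ be unbounded. Let $x$ be a bounded solution of (2) with $W$ in place of $A$, and let $\Delta^W_i$ be its residuals for the weights $W$. Put $\bar x=\limsup_{t\to\infty}\max_{j\in C}x_j(t)$. Then, for each $i\in C$, we have $x_i(t)\to\bar x$ along $\mathcal T_b$, and $\Delta_i^W$ is integrable over $\mathcal T_b$.*

## V. Proofs

### A. Proof of Proposition 1

Write $(\mathcal Wy)_i(t)=\sum_{j\in C}w_{ij}(t)y_j(t-h_{ij}(t))$. For a function vanishing before $s$, the equation $\dot y=\mathcal Ly+f$ is equivalent to
$$
y(t)=D(t,s)y(s)+\int_s^tD(t,\tau)\big((\mathcal Wy)(\tau)+f(\tau)\big)d\tau.\tag{12}
$$
Given $y(s)$ and $f$, a locally bounded solution is unique. This follows from Gronwall's lemma, applied to the running supremum of the norm of the difference of two solutions.

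Consider the matrix version of (12) with $y(s)=I$ and $f=0$. Its successive approximations, started at zero, are nonnegative, increase with the iteration number, and are jointly measurable in $(t,s,\omega)$. They involve only the data on $[s,t]$. Their row sums are at most one, since
$$
D_{ii}(t,s)+\int_s^tD_{ii}(t,\tau)\alpha_i(\tau)\,d\tau=1.
$$
Their limit is the required matrix $U$, and $U\ge D$.

By Fubini's theorem, $U(t,s)y(s)+\int_s^tU(t,\xi)f(\xi)d\xi$, extended by zero to $t<s$, solves (12). This proves (9) for functions vanishing before $s$. A general $y$, replaced by zero before $s$, satisfies the equation with the input $f+r^s$, which gives (9).

Applying (9) to the columns of $U(\cdot,s)$ from the initial instant $\xi$, where $r^\xi\ge0$, yields the second inequality in (10). For the last statement, apply (9) with $C=V$, $W=A$ and $s=0$ to $y=X\mathbf 1-x$. Here $y(0)$, $f=\Delta$ and $r^0$ are all nonnegative. ∎

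### B. Proof of Lemma 1

By Tonelli's theorem and induction, the indicators of the sets $\mathcal T^{S,C}$ are jointly measurable in $(s,\omega)$. We show by induction on $d=|C\setminus S|$ that
$$
\mathbb P(s\notin\mathcal T^{S,C}\mid\mathcal F_s)\le p_d:=(2^{d+1}-1)\psi(b)\qquad\forall s\ge0.
$$
For $d=0$ this is (6). Let $d\ge1$ and $\Gamma\in\mathcal F_s$. For each $\xi\ge s$ the variable $\mathbb I_\Gamma\,\mu_j(\xi,s)$ is $\mathcal F_\xi$-measurable. Conditioning on $\mathcal F_\xi$ under the integral in (11), we obtain
$$
\mathbb E[\mathbb I_\Gamma Z(s)]\le p_{d-1}\sum_j\int_s^\infty\mathbb E[\mathbb I_\Gamma\,\mu_j(\xi,s)]\,d\xi\le p_{d-1}L\,\mathbb P(\Gamma).
$$
Thus $\mathbb E[Z(s)\mid\mathcal F_s]\le p_{d-1}L$. By Markov's inequality, (11) fails with conditional probability at most $2p_{d-1}$. Since $\psi(b)+2p_{d-1}=p_d$, the induction is complete.

Inequality (7) follows by the union bound, because $\sum_{C\subseteq V}|C|2^{|C|}=2n3^{n-1}\le n3^n$. ∎

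### C. Proof of Lemma 2

All indices in this proof belong to $C$.

**Step 1: a lower solution.** Fix $s\ge0$ and a nonempty $S\subseteq C$. For $t\ge s$, abbreviate $\chi_{ij}=\chi_{ij}(t,s)$ and put
$$
\lambda(t)=\sum_{i\in S}\Big(\sum_{j\notin S}w_{ij}+\sum_{j\in S}w_{ij}\chi_{ij}\Big),\qquad\gamma(t)=\exp\Big(-\int_s^t\lambda\,d\xi\Big).
$$
By (5) and comparability,
$$
\gamma(t)\ge\exp\big(-\kappa\Phi_{C\setminus S\to S}(s,t)-\kappa B(s)\big).\tag{13}
$$
Let $z(t)=\gamma(t)\mathbf 1_S$ for $t\ge s$, and $z(t)=0$ for $t<s$. Since $\gamma$ is non-increasing, $z_j(t-h_{ij}(t))\ge(1-\chi_{ij})\gamma(t)$ for all $j\in S$ and all $i$. Therefore
$$
(\mathcal Lz)_i\ge-\lambda\gamma=\dot z_i\qquad(i\in S),
$$
$$
(\mathcal Lz)_j\ge\kappa^{-1}\gamma\,\nu_j,\qquad\nu_j(t):=\sum_{i\in S}a_{ji}(t)\big(1-\chi_{ji}(t,s)\big)\qquad(j\notin S).
$$
Apply (9) to $z$, with $f=\dot z-\mathcal Lz$ and $r^s=0$. For all $T\ge s$ this gives
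$$
U(T,s)\mathbf 1_S\ge\gamma(T)\mathbf 1_S+\kappa^{-1}\sum_{j\notin S}\int_s^T\gamma(\xi)\nu_j(\xi)\,U(T,\xi)\mathbf e_j\,d\xi.\tag{14}
$$

**Step 2: passing to larger groups.** Let $S\ne C$ and $B(s)\le b$. Let $\tau=\tau_S(s)$ be the first instant at which $\Phi_{S\to C\setminus S}(s,\tau)=L$. It is finite because $C$ is strongly connected in $G_\infty$, and it is non-decreasing in $s$. By (4) and (13),
$$
\gamma(\xi)\ge\gamma_0:=e^{-\kappa(KL+\beta+b)}\qquad\forall\xi\in[s,\tau].
$$
Let $T\ge\tau$. Inequality (14) at time $\xi$ gives $U(\xi,s)\mathbf 1_S\ge\gamma_0\mathbf 1_S$. By (10),
$$
U(T,s)\mathbf 1_S\ge\gamma_0U(T,\xi)\mathbf 1_S\qquad\forall\xi\in[s,\tau].
$$
Multiply this by $\nu_j(\xi)$, sum over $j\notin S$ and integrate. Since $\sum_j\int_s^\tau\nu_j\,d\xi\le L$,
$$
L\,U(T,s)\mathbf 1_S\ge\gamma_0\sum_{j\notin S}\int_s^\tau\nu_j(\xi)U(T,\xi)\mathbf 1_S\,d\xi .
$$
Adding $\kappa$ times (14) and dropping nonnegative terms, we obtain
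$$
(L+\kappa)\,U(T,s)\mathbf 1_S\ge\gamma_0\sum_{j\notin S}\int_s^\tau\nu_j(\xi)\,U(T,\xi)\mathbf 1_{S\cup\{j\}}\,d\xi.\tag{15}
$$

**Step 3: induction.** Put $\varrho_d=e^{-\kappa b}\big(\gamma_0/(L+\kappa)\big)^d$. We prove by induction on $d=|C\setminus S|$ that for every $s_1$ there is $T_1$ with
$$
U(T,s)\mathbf 1_S\ge\varrho_d\mathbf 1\qquad\forall s\in\mathcal T^{S,C}\cap[0,s_1],\ \ T\ge T_1.\tag{16}
$$
For $d=0$ this follows from (13) and (14), with $T_1=s_1$.

Let $d\ge1$. Choose $T_1\ge\tau_S(s_1)$ so that the induction hypothesis holds on $[0,\tau_S(s_1)]$ for all the sets $S\cup\{j\}$. Let $s\in\mathcal T^{S,C}\cap[0,s_1]$. On $[s,\tau)$ the functions $\mu_j(\cdot,s)=\sum_{i\in S}a_{ji}$ have total integral $L$. Replacing them by $\nu_j$ removes at most $B(s)\le b$ from this integral. Hence, by (11),
$$
\sum_{j\notin S}\int_s^\tau\nu_j(\xi)\,\mathbb I\{\xi\in\mathcal T^{S\cup\{j\},C}\}\,d\xi\ge L-b-\frac L2=1 .
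$$
For $T\ge T_1$, the right-hand side of (15) is therefore at least $\gamma_0\varrho_{d-1}\mathbf 1$. This proves (16). Taking $S=\{i\}$ gives the lemma with $\varrho=\varrho_{|C|-1}$. ∎

### D. Proof of Lemma 3

Fix $\delta>0$. Choose $s_0\in\mathcal T_b$ so large that $y_i:=\bar x+\delta-x_i\ge0$ on $[s_0,\infty)$ for all $i\in C$. Let $Y=\max_{i\in C}\sup_{t\in\mathbb R}|y_i(t)|$. The vector $y=(y_i)_{i\in C}$ satisfies
$$
\dot y_i=(\mathcal Ly)_i+\Delta_i^W+f_i,\qquad f_i=-\sum_{j\notin C}w_{ij}(\hat x^i_j-x_i).
$$
The functions $f_i$ are integrable, since $x$ is bounded and no persistent arc enters $C$.

Let $s\ge s_0$. Only values dating from before $s_0$ can contribute negatively to $r^s$, so
$$
r_i^s(\xi)\ge-\kappa Y\sum_ja_{ij}(\xi)\chi_{ij}(\xi,s_0).
$$
The entries of $U$ lie in $[0,1]$. Thus (9) yields
$$
U(T,s)y(s)+\int_s^TU(T,\xi)\big(\Delta_i^W(\xi)\big)_{i\in C}\,d\xi\le y(T)+\varepsilon(s)\mathbf 1,
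$$
where
$$
\varepsilon(s)=\sum_{i\in C}\int_s^\infty\Big(|f_i(\xi)|+\kappa Y\sum_ja_{ij}(\xi)\chi_{ij}(\xi,s_0)\Big)d\xi .
$$
Because $B(s_0)\le b$, the function $\varepsilon(s)$ is finite and tends to zero as $s\to\infty$.

Now let $s\in\mathcal T_b$ and $s_1\ge s\ge s_0$. By Lemma 2, for all large $T$,
$$
\varrho\sum_{i\in C}\Big(y_i(s)+\int_{\mathcal T_b\cap[s,s_1]}\Delta_i^W d\xi\Big)\le\min_{m\in C}y_m(T)+\varepsilon(s).
$$
By the definition of $\bar x$, we have $\liminf_{T\to\infty}\min_my_m(T)=\delta$. Letting first $T\to\infty$ and then $s_1\to\infty$, we get
$$
\sum_{i\in C}\Big(y_i(s)+\int_{\mathcal T_b\cap[s,\infty)}\Delta_i^W d\xi\Big)\le\frac{\delta+\varepsilon(s)}{\varrho}.
$$
The residuals are locally integrable, so they are integrable over $\mathcal T_b$. Also,
$$
-\delta\le\bar x-x_i(s)\le\frac{\delta+\varepsilon(s)}\varrho\qquad\forall s\in\mathcal T_b,\ s\ge s_0 .
$$
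Since $\varrho$ does not depend on $\delta$, it follows that $x_i(s)\to\bar x$ along $\mathcal T_b$. ∎

### E. Proof of Theorem 1

Estimate (7) is Lemma 1. By (7) and Fatou's lemma, $\mathcal T_b$ contains infinitely many integers with probability at least $1-n3^n\psi(b)$. Hence, almost surely, $A$ is approximately reciprocal and some $\mathcal T_b$ is unbounded. We prove a)–c) for every such realization.

**Statement b).** Let $x$ solve (2). By Proposition 1, it is bounded above. For $R>0$, the functions $x_i^R=\max(x_i,-R)$ form a bounded solution of (2). Indeed, where $x_i>-R$, truncation preserves $x_i$ and $\dot x_i$ and can only increase $\hat x^i_j$. Almost everywhere on the remaining set, $\dot x_i^R=0$ and the right-hand side of (2) for $x^R$ is nonnegative.

Let $C$ be a component and $c_C=\max_{j\in C}c_j$. By Lemma 3 with $W=A$, for each $i\in C$ we have $x^R_i(t)\to\max(c_C,-R)$ along every unbounded $\mathcal T_b$. As $R$ is arbitrary, $x_i(t)\to c_C$ along these sets. At least one such set exists, so $c_i=c_C$.

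**Statement a).** If $x$ solves (1), then both $x$ and $-x$ solve (2). Hence $x$ is bounded. By b), the limit of $x_i$ along an unbounded $\mathcal T_b$ equals both $\limsup_{t\to\infty}x_i(t)$ and $\liminf_{t\to\infty}x_i(t)$, and it is the same throughout each component.

**Statement c).** If $\mathcal T_b$ is bounded, local integrability suffices. Otherwise, given a bounded solution $x$ of (2), put
$$
w_{ij}=a_{ij}\Big(1+\tfrac12\operatorname{sgn}(\hat x^i_j-x_i)\Big).
$$
These weights are comparable with $A$, with $\kappa=2$. The residuals of $x$ for the weights $W$ are
$$
\Delta_i^W=\Delta_i+\tfrac12\sum_ja_{ij}|\hat x^i_j-x_i|\ge0 .
$$
So $x$ also solves (2) with the weights $W$, and by Lemma 3 each $\Delta_i^W$ is integrable over $\mathcal T_b$. The functions listed in c) are bounded in absolute value by $2\Delta^W_i$.

**Convergence in probability.** On $[-\infty,\infty)$ use the metric $\operatorname{dist}(u,v)=|\arctan u-\arctan v|$. By b), $\mathbb I\{t\in\mathcal T_b\}\operatorname{dist}(x_i(t),c_i)\to0$ almost surely. For each $\eta>0$, (7) then gives
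$$
\limsup_{t\to\infty}\mathbb P\big(\operatorname{dist}(x_i(t),c_i)>\eta\big)\le n3^n\psi(b).
$$
It remains to let $b\to\infty$.

**Adapted solutions.** Choose $b$ with $n3^n\psi(b)\le1/2$. Fix $i$ and a rational $v$, and define the events
$$
H=\Big\{\liminf_{t\to\infty}x_i(t)<v<c_i\Big\},
$$
$$
N_k=\{\,s\in\mathcal T_b\text{ and }x_i(s)<v\text{ for some rational }s\ge k\,\}.
$$
Since $x$ is adapted, $H\in\mathcal F_\infty:=\sigma(\bigcup_t\mathcal F_t)$. By (7), almost surely,
$$
\mathbb P(N_k\mid\mathcal F_s)\ge\tfrac12\,\mathbb I\{x_i(s)<v\}\qquad\text{for all rational }s\ge k.
$$
By Lévy's martingale convergence theorem, the left-hand side tends almost surely to $\mathbb P(N_k\mid\mathcal F_\infty)$ as $s\to\infty$ through the rationals. On $H$, continuity gives $x_i(s)<v$ for arbitrarily large rational $s$. Thus $\mathbb P(N_k\mid\mathcal F_\infty)\ge1/2$ on $H$, and $\mathbb P(N_k\cap H)\ge\mathbb P(H)/2$.

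The events $N_k$ decrease, and $H\cap\bigcap_kN_k$ has probability zero by b). Hence $\mathbb P(H)=0$. This holds for all rational $v$, so $x_i(t)\to c_i$ almost surely. ∎

### F. Proof of Theorem 2

Put $a_{12}=a_{21}=a_{34}=a_{43}=1$. The two pairs will be joined by a bridge $a_{23}=a_{32}=\pi(t)$, and all other weights are zero. We will switch the bridge on only when the current values have little effect on the distant future.

Let $\mathcal L$ and $U$ correspond to the network *without* the bridge, and let $i'$ denote the partner of agent $i$. For integers $T\ge k\ge0$, put
$$
u(T,k)=\mathbb E\,[\mathbf 1^\top U(T,k)\mathbf 1]\in[0,4].
$$
Since $\alpha_i\equiv1$, (10) gives
$$
e^{-1}U(T,k+1)\le U(T,\xi)\le e\,U(T,k),\qquad k\le\xi\le k+1\le T.\tag{17}
$$

Apply (9) to $y\equiv\mathbf 1$ from an integer instant $s$. Here $f=0$ and $r_i^s(\xi)=\chi_{ii'}(\xi,s)$. For $T\ge s+N$, using (17), we get
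$$
4\ge e^{-1}\sum_{l=1}^N\mathbf 1^\top U(T,s+l)\int_{s+l-1}^{s+l}r^s(\xi)\,d\xi .
$$
In the $l$th term, the matrix depends on the slots $k\ge s+l$ and the integral on the slot $s+l-1$, so they are independent. On that slot, $h_{ii'}(\xi)>l$ implies $r^s_i(\xi)=1$. For $s$ beyond some $s(N)$, we therefore have $\mathbb E\,r_i^s(\xi)\ge q_l/2$ there, for all $l\le N$. Taking expectations,
$$
\sum_{l=1}^Nq_l\,u(T,s+l)\le8e\qquad\forall s\ge s(N),\ \ T\ge s+N.
$$
By a diagonal argument, there is a sequence of integers $T\to\infty$ along which $u(T,k)$ converges to a limit $u(k)$ for every $k$. These limits satisfy the same inequality. Since $\sum_lq_l=\infty$, it follows that $\liminf_{k\to\infty}u(k)=0$.

We can thus choose integers $k_1<T_1<k_2<T_2<\dots$ successively, with each $T_m$ from the sequence above, such that
$$
u(k_m)<\frac{\eta}{2^me},\qquad u(T_m,k_l)<\frac{\eta}{2^le}\quad\forall l\le m .
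$$
Let $\pi$ be the indicator of $\bigcup_m[k_m,k_m+1)$. The resulting weights are deterministic and symmetric, and $G_\infty$ is the path $1-2-3-4$.

By Proposition 1 applied to $\pm x$, the solution stays in $[0,1]^4$. The vector $y=(x_1,x_2,1-x_3,1-x_4)^\top$ is nonnegative, vanishes for $t\le0$, and satisfies $\dot y=\mathcal Ly+f$ with $f\le\pi\mathbf 1$. By (9) and (17),
$$
\mathbb E\,[\mathbf 1^\top y(T_m)]\le e\sum_{l\le m}u(T_m,k_l)\le\eta .
$$
On the other hand, $\mathbf 1^\top y\ge1+x_1-x_4$. On the event $\{x_1-x_4\to0\}$ we thus have $\liminf_m\mathbf 1^\top y(T_m)\ge1$. By Fatou's lemma, this event has probability at most $\eta$. ∎

### G. Proofs of the corollaries

**Corollary 1.** For an integer $b\ge\sup_s B(s)$ we have $\mathcal T_b=[0,\infty)$. Theorem 1 then gives every claim except the integrability of $a_{ij}(x_j-x_i)$. If $t\ge h_{ij}(t)$, then
$$
|x_j(t)-\hat x^i_j(t)|\le\int_0^t|\dot x_j(s)|\,\chi_{ij}(t,s)\,ds.
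$$
Otherwise $\chi_{ij}(t,0)=1$. By Tonelli's theorem and (5),
$$
\int_0^\infty a_{ij}|x_j-\hat x^i_j|\,dt\le b\int_0^\infty|\dot x_j|\,ds+2b\sup_{t\in\mathbb R}|x_j(t)|<\infty.
$$
Together with $a_{ij}(\hat x_j^i-x_i)\in L_1$, this proves the claim. ∎

**Corollary 2.** We have
$$
B(t)\le\bar a\sum_{i\ne j}\ell_{ij}(t),\qquad\ell_{ij}(t)=\int_0^\infty\mathbb I\{h_{ij}(t+\theta)>\theta\}\,d\theta .
$$
In case i), $\mathbb E[B(t)\mid\mathcal F_t]\le n^2\bar a\int_0^\infty Q\,d\theta$, and Markov's inequality gives (6).

In case ii), the integrand is non-increasing in $\theta$. So $\ell_{ij}(t)>\theta$ implies $h_{ij}(t+\theta)>\theta$, and (6) holds with $\psi(b)=n^2Q\big(b/(n^2\bar a)\big)$. ∎

**Corollary 3.** Sufficiency in both cases follows from Corollary 2 with the trivial filtration.

Suppose that $Q(\theta)\to q>0$. Apply Theorem 2, with $q_l=1$ and $\eta=1/2$, to the deterministic delays $h_{ij}(t)=t/2$. This gives weights for which consensus fails. Now use these delays with probability $q$, and zero delays otherwise. The resulting delays are order-preserving and obey the tail bound, while consensus fails with probability at least $q$.

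Suppose that $Q(\theta)\to0$ and $\int_0^\infty Q\,d\theta=\infty$. Take delays that are constant on slots and i.i.d. with tail $Q$. Theorem 2 applies with $q_l=Q(l)$. ∎

### H. The example of Remark 4

Let $n=2$ and $a_{12}=a_{21}=1$. Each slot is lost independently with probability $1/2$, and $\mathcal F_t$ is generated by the slots $k\le t$. An *outage* is a maximal run $[\sigma,\sigma+N)$ of lost slots. Put $h_{12}(t)=h_{21}(t)=t-\sigma$ during an outage, and let the delays be zero elsewhere. Then (8) holds with $Q(\theta)=2^{-\lfloor\theta\rfloor}$, so Theorem 1 applies.

Almost surely, one can select outages $[\sigma_m,\sigma_m+N_m)$, $m\ge1$, with $\sigma_1<\sigma_2<\dots$ and $N_m\ge m+1$. Consider the solution of (2) with zero history, $\Delta_2=0$, and $\Delta_1$ equal to the indicator of $\bigcup_m[\sigma_m,\sigma_m+1)$. This solution anticipates the lengths of the outages. It is nonpositive, and hence
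$$
x_1(\sigma_m+1)\le-(1-e^{-1}).
$$

The quantity $\min(x_1,x_2)$ does not decrease between outages, or from the beginning to the end of an unselected outage. From the beginning to the end of the $m$th selected outage, it decreases by at most $(1-e^{-1})e^{-(N_m-1)}\le(1-e^{-1})e^{-m}$. These bounds sum to $e^{-1}$, so
$$
x_1(\sigma_m)\ge-e^{-1}.
$$
Since $e^{-1}<1-e^{-1}$, the function $x_1$ almost surely has no limit.
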